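\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Periodic oscillations under weak delayed feedback]{Periodic oscillations in a linearly damped electrostatic actuator under weak delayed feedback: a proof by contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the continuation theorems of Amster, Rivera and Arredondo for the delayed Duffing equation
\[
\ddot x+c\dot x+x=1-\frac{e\,\big(V(t)+g_1(x-x_d)+g_2(\dot x-\dot x_d)\big)^2}{x^2},\qquad x_d(t)=x(t-d).
\]
Here $c,e>0$, and the voltage $V$ is continuous, positive, nonconstant and $T$-periodic, with $eV^2\le 4/27$ and $1-2eV^2<(\pi/T)^2+c^2/4$. If the product $(|g_1|+|g_2|)|d|$ is small, there are two positive $T$-periodic solutions. For $d\ge0$, one of them is locally asymptotically stable and the other is unstable. This treats small gains and small delays together, and it removes the conditions on the gains previously required in the second case. The solutions are obtained from an explicit averaging operator, by monotone iteration and Banach's fixed point theorem. We include a numerical example.
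\end{abstract}

\maketitle

\section*{1. Introduction}

Nathanson's actuator is the basic mass-spring model of an electrostatic micro-electro-mechanical system (MEMS). An electrode held by a spring is attracted to a fixed one by a voltage $V(t)$. In dimensionless variables, the gap $x$ between them obeys
\begin{equation}\label{ode}
\ddot x+p(x)\dot x+x=1-\frac{eV^2(t)}{x^2},\qquad x\in\,]0,\infty[,
\end{equation}
where $e>0$. The usual damping coefficients are $p(x)=c$ (linear damping) and $p(x)=\gamma/x^3$ (squeeze film damping), with $c,\gamma>0$. Except in the Appendix, our results concern linear damping.

For a positive periodic voltage and linear damping, Guti\'errez and Torres \cite{GT} described the saddle-node bifurcation that produces two periodic solutions of \eqref{ode}, and studied their stability. Ber\'on and Rivera \cite{BR} treated both damping laws by lower and upper solutions. Other restoring forces and differential operators are considered in \cite{KKSKB,CHW}. We use the hypotheses of \cite[Theorem 2]{ARA}: $V$ is continuous and $T$-periodic, and its extreme values satisfy
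\begin{gather}
0<V_{\min}<V_{\max},\qquad eV_{\max}^2\le \frac4{27},\tag{H1}\label{H1}\\
1-2eV_{\min}^2<\kappa:=\Big(\frac{\pi}{T}\Big)^2+\frac{c^2}{4}.\tag{H2}\label{H2}
\end{gather}
The upper bound in \eqref{H1} says that $V$ does not exceed the pull-in voltage.

\medskip
\textbf{Delayed feedback.} A controller of Pyragas type \cite{Py} corrects the voltage by the difference between the present state and a past one. With gains $g_1,g_2\in\R$ and delay $d$, the equation becomes
\begin{equation}\label{dde}
\ddot x+c\dot x+x=1-\frac{e\,(V(t)+Bx)^2}{x^2},\qquad Bx:=g_1(x-x_d)+g_2(\dot x-\dot x_d),
\end{equation}
where $x_d(t)=x(t-d)$. The main result of Amster, Rivera and Arredondo \cite{ARA} is that the two periodic solutions of \eqref{ode} continue to solutions of \eqref{dde} in two situations: for a fixed delay and small gains \cite[Theorem 10]{ARA}, and for a small delay and gains that satisfy one of four sets of inequalities \cite[Theorem 13]{ARA}. The second statement is written out there for the larger solution. Their proof quotes the existence and nondegeneracy of the unperturbed solutions, and applies the Fredholm alternative and the implicit function theorem in each situation. For small delays it also uses an a priori bound on the velocity, the Lyapunov--Borg criterion and a case analysis on the signs of the gains.

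Our purpose is to prove both theorems by one elementary argument, under the single smallness condition
\[
\varepsilon:=(|g_1|+|g_2|)\,|d|<\varepsilon_0 .
\]
We write \eqref{dde} as a fixed point problem built from an average and a scalar function. Without feedback, this map is monotone, which produces the two solutions. An algebraic identity shows that it is a contraction near each of them in a weighted maximum norm. The feedback changes the map by $O(\varepsilon)$, so it remains a contraction. No earlier result on \eqref{ode} is used, and \eqref{H2} is needed only for the larger solution. We also prove that, for $d\geq 0$ and small $\varepsilon$, the larger solution is locally asymptotically stable and the smaller one is unstable. In \cite[Remark 4]{ARA} the persistence of stability is attributed to continuous dependence on parameters.

The individual tools are classical. The positivity of our average is the periodic maximum or anti-maximum principle, which underlies the monotone method \cite{OT,DH}. The weighted norm comes from Krasnosel'skii's theory of positive operators \cite{Kr}. Small delays are treated as perturbations of a periodic problem in \cite{AKR,AS,YGL}, and in the last of these by a fixed point argument. The stability proof combines Sturm comparison, familiar in this setting from the work of Ortega \cite{Or}, with an exponential dichotomy \cite{Co}.

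Section 2 sets up the fixed point problem. Section 3 contains the continuation theorem and then the stability theorem. Section 4 works out an example with explicit constants. The Appendix recovers \cite[Theorem 9]{ARA}, a separate result for nearly constant voltages that allows both damping laws. We do not revisit the explicit delay bound for the stability of an equilibrium in \cite[Theorem 8]{ARA}.

\section*{2. Preliminary results}

Let $C_T$ be the space of continuous $T$-periodic real functions with the norm $\|\cdot\|_\infty$. Let $C_T^2$ consist of those of class $C^2$, with $\|x\|_{C^2}=\max\{\|x\|_\infty,\|\dot x\|_\infty,\|\ddot x\|_\infty\}$. The letter $C$ denotes constants that may change from line to line and do not depend on $g_1,g_2,d$. By the mean value theorem,
\begin{equation}\label{small}
\|Bx\|_\infty\le\varepsilon\|x\|_{C^2},\qquad x\in C_T^2 .
\end{equation}

\subsection*{An averaging operator}

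\begin{lemma}\label{average}
Let $c>0$, and let $k=\kappa$ or $k<0$. For each $u\in C_T$, the equation
\[
\ddot x+c\dot x+kx=ku
\]
has a unique $T$-periodic solution $x=Mu$, and $M:C_T\to C_T^2$ is an isomorphism. The operator $M$ preserves order and fixes constants. If $u$ is not constant, then $\min u<Mu<\max u$.
\end{lemma}

\begin{proof}
According as $k=\kappa$ or $k<0$, consider the function
\[
\exp(-cs/2)\sin\frac{\pi s}{T}\qquad\text{or}\qquad
\frac{\exp(\lambda_+s)}{\exp(\lambda_+T)-1}+\frac{\exp(\lambda_-s)}{1-\exp(\lambda_-T)},
\]
where, in the second case, $\lambda_-<0<\lambda_+$ are the roots of $\lambda^2+c\lambda+k$. It solves the homogeneous equation, is positive on $]0,T[$, and has equal values at $0$ and $T$. Let $K$ be its multiple with $\int_0^TK=1$. Integrating the homogeneous equation gives $\dot K(0)-\dot K(T)=k$. Hence the $T$-periodic function
\begin{equation}\label{kernel}
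x(t)=\int_{t-T}^tK(t-s)u(s)\,ds
\end{equation}
satisfies
\[
\dot x(t)=\int_{t-T}^t\dot K(t-s)u(s)\,ds,\qquad
\ddot x(t)=ku(t)+\int_{t-T}^t\ddot K(t-s)u(s)\,ds .
\]
Thus $x$ is a solution and $\|x\|_{C^2}\le C\|u\|_\infty$. It is the only periodic one, because $\lambda^2+c\lambda+k$ has no root on the imaginary axis. The remaining assertions hold because \eqref{kernel} is an average of $u$ with a positive weight.
\end{proof}

\subsection*{The fixed point problem}
Assume \eqref{H1}. Let $\xi_1\le\xi_2$ and $\eta_1<\eta_2$ be the roots in $]0,1[$ of $(1-x)x^2=eV_{\max}^2$ and of $(1-x)x^2=eV_{\min}^2$, respectively. Then
\[
0<\eta_1<\xi_1\le 2/3\le\xi_2<\eta_2<1 .
\]
For $i\in\{1,2\}$ we choose an interval and a constant:
\[
I_1=[\eta_1,\xi_1],\quad k=-2eV_{\max}^2/\eta_1^3;\qquad\qquad I_2=[\xi_2,\eta_2],\quad k=\kappa .
\]
With this $k$, define
\[
F(x,v)=x-1+\frac{ev^2}{x^2},\qquad f(x,v)=x-\frac{F(x,v)}{k}.
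\]
Equation \eqref{dde} reads $\ddot x+c\dot x+kx=kf(x,V+Bx)$. Therefore a positive function $x=Mu$ solves \eqref{dde} if and only if
\begin{equation}\label{fixed}
u=\Phi(u):=f(Mu,\,V+BMu).
\end{equation}

\begin{lemma}\label{scalar}
Assume \eqref{H1}, and also \eqref{H2} if $i=2$. For every $v\in[V_{\min},V_{\max}]$:
\begin{enumerate}
\item[a)] $f_x(\cdot,v)>0$ on $I_i$, and $f(\cdot,v)$ maps $I_i$ into itself;
\item[b)] $(1-x)f_x(x,v)<1-f(x,v)$ for $x$ in the interior of $I_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $F_x=1-2ev^2/x^3$. On $I_1$ this is larger than $k<0$, and on $I_2$ it is smaller than $k>0$ by \eqref{H2}. In both cases $f_x=1-F_x/k>0$. Since $F(\xi_i,v)\le0\le F(\eta_i,v)$, we have $f(x,v)\ge x$ at the left endpoint of $I_i$ and $f(x,v)\le x$ at the right one. This proves a). For b), use the identity
\begin{equation}\label{identity}
k\big[1-f-(1-x)f_x\big]=F+(1-x)F_x=\frac{ev^2(3x-2)}{x^3}
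\end{equation}
and note that $3x-2$ has the sign of $k$ in the interior of $I_i$.
\end{proof}

\section*{3. Main results}

\subsection*{Periodic solutions under weak feedback}

\begin{theorem}[Existence and continuation]\label{main}
Let $i\in\{1,2\}$. Assume \eqref{H1}, and also \eqref{H2} if $i=2$.
\begin{enumerate}
\item[a)] For $B=0$, equation \eqref{dde} has a $T$-periodic solution $\psi_i$ with values in the interior of $I_i$.
\item[b)] For any such $\psi_i$ there are $\varepsilon_0>0$ and a neighborhood $U$ of $\psi_i$ in $C_T^2$ such that \eqref{dde} has exactly one solution $x_i\in U$ whenever $g_1,g_2,d\in\R$ satisfy
\[
\varepsilon=(|g_1|+|g_2|)|d|<\varepsilon_0 .
\]
This solution takes values in the interior of $I_i$, is a $C^1$ function of $(g_1,g_2,d)$, and satisfies $\|x_i-\psi_i\|_{C^2}\le C\varepsilon$.
\end{enumerate}
In particular, under \eqref{H1} and \eqref{H2} and for small $\varepsilon$, equation \eqref{dde} has two $T$-periodic solutions with $0<x_1<2/3<x_2<1$.
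\end{theorem}

\begin{proof}
a) By Lemmas \ref{average} and \ref{scalar}, the map $y\mapsto Mf(y,V)$ sends the set of $I_i$-valued functions of $C_T$ into itself and preserves their order. Its iterates starting at the constant $\min I_i$ increase and are bounded in $C_T^2$. They therefore converge uniformly to a solution $\psi_i=Mf(\psi_i,V)$. If $f(\psi_i,V)$ were constant, $\psi_i$ would be the same constant, and $F(\psi_i,V)=0$ would force $V$ to be constant. Hence the strict inequalities of Lemma \ref{average} place $\psi_i$ in the interior of $I_i$.

b) Put $u_0=f(\psi_i,V)$, so that $\psi_i=Mu_0$ and $u_0<1$. Give $C_T$ the equivalent norm
\[
\|h\|_*=\max_t\frac{|h(t)|}{1-u_0(t)} .
\]
By Lemma \ref{scalar} and periodicity, there is $q_0<1$ with
\[
0<(1-\psi_i)f_x(\psi_i,V)\le q_0(1-u_0).
\]
Since $|Mh|\le\|h\|_*\,M(1-u_0)=\|h\|_*(1-\psi_i)$, it follows that
\begin{equation}\label{contract}
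\|f_x(\psi_i,V)\,Mh\|_*\le q_0\|h\|_* .
\end{equation}

The derivative of the map in \eqref{fixed} is $\Phi'(u)h=f_x\,Mh+f_v\,BMh$, with $f_x$ and $f_v$ evaluated at $(Mu,V+BMu)$. By \eqref{small}, the operator $BM$ on $C_T$ has norm at most $C\varepsilon$. So $\Phi'(u)$ tends in norm to the operator in \eqref{contract} as $u\to u_0$ and $\varepsilon\to0$, and $\|\Phi(u_0)-u_0\|_*\le C\varepsilon$ for $\varepsilon\le1$.

Fix $q\in\,]q_0,1[$. Choose $r$ and $\varepsilon_0$ so small that, on the ball $S=\{\|u-u_0\|_*\le r\}$ and for $\varepsilon<\varepsilon_0$, the function $Mu$ takes values in the interior of $I_i$ and $\|\Phi'(u)\|_*\le q$. Then reduce $\varepsilon_0$ until $C\varepsilon_0\le(1-q)r$. Now $\Phi$ is a contraction of $S$ into itself, and its unique fixed point $u$ satisfies $\|u-u_0\|_*\le C\varepsilon/(1-q)<r$. Take $U=M(S)$ and $x_i=Mu$.

Finally, $(u,g_1,g_2,d)\mapsto BMu\in C_T$ is of class $C^1$, because $M$ is bounded from $C_T$ to $C_T^2$. An interior fixed point of a $C^1$ family of uniform contractions is a $C^1$ function of the parameters \cite[Section 2.2]{CH}.
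\end{proof}

The next statement contains \cite[Theorems 10 and 13]{ARA}. As in that paper, uniqueness is understood near the unperturbed solution.

\begin{corollary}[Continuation over the gains and over the delay]\label{both}
Under the hypotheses of Theorem \ref{main}, $\psi_i$ has a unique continuation as a $T$-periodic solution of \eqref{dde} in each of the following cases:
\begin{itemize}
\item[$\triangleright$] from $(g_1,g_2)=(0,0)$ to $|g_1|+|g_2|<\varepsilon_0/T$, for any fixed $d\in\R$;
\item[$\triangleright$] from $d=0$ to $|d|<\varepsilon_0/(1+|g_1|+|g_2|)$, for any fixed $g_1,g_2\in\R$.
\end{itemize}
\end{corollary}

\begin{proof}
On $T$-periodic functions, $B$ depends only on $d$ modulo $T$, so in the first case we may take $d\in[0,T[$. In both cases $\varepsilon<\varepsilon_0$, and $x_i=\psi_i$ when $\varepsilon=0$.
\end{proof}

\begin{remark}
At $d=0$ the operator $B$ vanishes, so the linearized equation does not involve the gains. They appear in the Hill equation in the proof of \cite[Theorem 13]{ARA} because the derivative with respect to the delayed argument, which cancels them, is omitted there. This explains why the four sets of inequalities can be dropped.
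\end{remark}

\subsection*{Stability under weak feedback}
The continuation results are now proved. To decide stability we first locate the Floquet multipliers of
\begin{equation}\label{hill}
\ddot y+c\dot y+a(t)y=0,\qquad a=F_x(\psi_i,V).
\end{equation}

\begin{lemma}\label{floquet}
Assume the hypotheses of Theorem \ref{main}. If $i=2$, both multipliers of \eqref{hill} lie inside the unit circle. If $i=1$, one lies inside and the other outside.
\end{lemma}

\begin{proof}
The product of the multipliers is $\exp(-cT)<1$.

Let $i=2$. Then $0<a<\kappa$, by \eqref{H1}, \eqref{H2} and $2/3<\psi_2<1$. Nonreal multipliers have modulus $\exp(-cT/2)$. For a real multiplier $\mu$, take a real solution $y\not\equiv0$ with $y(t+T)=\mu y(t)$. The function $z=\exp(ct/2)y$ solves $\ddot z+(a-c^2/4)z=0$, and $a-c^2/4<(\pi/T)^2$. By Sturm comparison its zeros are more than $T$ apart. A zero of $y$ would recur after time $T$, so $y$ has none. Thus $\mu>0$, and $\zeta=\dot y/y$ is $T$-periodic with $\dot\zeta+\zeta^2+c\zeta+a=0$. Integration gives $c\log\mu=-\int_0^T(\zeta^2+a)<0$.

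Let $i=1$ and $w=1-\psi_1$. By \eqref{identity}, the periodic function $b=-(\ddot w+c\dot w+aw)$ is positive. The substitution $y=wz$ turns \eqref{hill} into
\[
\frac{d}{dt}\big(\exp(ct)\,w^2\dot z\big)=\exp(ct)\,wbz .
\]
The solution with $z(0)=1$, $\dot z(0)=0$ therefore increases for $t\ge0$, and $w^2\dot z\ge\min(wb)(1-\exp(-ct))/c$. So $y$ is unbounded on $[0,\infty[$. If no multiplier lay outside the unit circle, the two would be distinct or both inside it, and every solution would be bounded there.
\end{proof}

For $d\ge0$ we regard \eqref{dde}, as in \cite{ARA}, as a first order system for $X=(x,\dot x)$ with initial data in $C([-d,0],\R^2)$. We use the maximum norm on $\R^2$.

\begin{theorem}[Stability]\label{stability}
Assume the hypotheses of Theorem \ref{main}. There is $\varepsilon_1\in\,]0,\varepsilon_0]$ such that, for $d\ge0$ and $\varepsilon<\varepsilon_1$, the solution $x_i$ is unstable if $i=1$ and locally asymptotically stable if $i=2$.
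\end{theorem}

\begin{proof}
We start at time $0$; the argument is the same at any initial time. For a solution $X$, put $Y=X-(x_i,\dot x_i)$ and write $\dot Y=A(t)Y+R(t)$, where $A$ is the companion matrix of \eqref{hill}. Set
\[
J(t)=\int_0^t\big(|Y|+|\dot Y|\big),\qquad \omega=\max_{-d\le s\le0}|Y(s)-Y(0)| .
\]

Let $\theta>0$. Suppose that $\varepsilon$ is small and that $|Y|\le\rho$ on $[-d,t]$, where $\rho>0$ is small and may depend on the gains. On $[0,t]$, the positions and total voltages of the two solutions are then so close to $(\psi_i,V)$ that $|F_x-a|\le\theta$ and $|F_v|\le C$ on the segment joining them. Hence, with $C$ independent of $\theta$,
\[
|R(s)|\le\theta|Y(s)|+C(|g_1|+|g_2|)\,|Y(s)-Y(s-d)| .
\]
The last difference is at most $\int_{\max\{s-d,0\}}^s|\dot Y|$, plus $\omega$ when $s<d$. Integrating in $s$, we obtain
\begin{equation}\label{remainder}
\int_0^t|R|\le(\theta+C\varepsilon)J(t)+C\varepsilon\omega .
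\end{equation}

Let $W(\tau,s)$ be the transition matrix of $A$. Let $P(s)$ and $Q(s)$ be the spectral projections of $W(s+T,s)$ for the multipliers inside and outside the unit circle. By Lemma \ref{floquet}, $P+Q=I$. By Floquet's theorem there is $\sigma>0$ such that $W(\tau,s)P(s)$ for $\tau\ge s$, and $W(\tau,s)Q(s)$ for $\tau\le s$, have norm at most $C\exp(-\sigma|\tau-s|)$. For $0\le\tau\le t$, variation of constants gives
\[
\begin{split}
Y(\tau)={}&W(\tau,0)P(0)Y(0)+\int_0^\tau W(\tau,s)P(s)R(s)\,ds\\
&+W(\tau,t)Q(t)Y(t)-\int_\tau^tW(\tau,s)Q(s)R(s)\,ds .
\end{split}
\]
Integrating in $\tau$ and using $|\dot Y|\le C|Y|+|R|$, we get
\[
J(t)\le C\Big(|P(0)Y(0)|+|Q(t)Y(t)|+\int_0^t|R|\Big).
\]
Choose $\theta$, and then $\varepsilon_1$, so small that the term containing $J(t)$ in \eqref{remainder} can be absorbed on the left. As long as $|Y|\le\rho$ on $[-d,t]$, we then have
\begin{equation}\label{L1}
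J(t)\le C\big(|P(0)Y(0)|+|Q(t)Y(t)|+\omega\big).
\end{equation}
Note also that if $J$ is bounded on $[0,\infty[$, then $Y$ and $\dot Y$ are integrable, so $Y(t)\to0$.

If $i=2$, then $Q=0$, and \eqref{L1} gives $|Y(t)|\le|Y(0)|+J(t)\le C\max_{[-d,0]}|Y|$. For small initial data $|Y|$ never reaches $\rho$. The solution is therefore global, the bound holds for all $t\geq0$, and $Y(t)\to0$.

If $i=1$, let $Y$ be constant on $[-d,0]$, equal to an arbitrarily small nonzero vector in the kernel of $P(0)$. Suppose that $|Y|\le\rho$ for all times. Then \eqref{L1} gives $J(t)\le C|Y(t)|\le C\rho$. Hence $Y(t)\to0$, and so $J(t)\to0$. This is impossible, since $J$ is nondecreasing and positive for $t>0$. Thus $x_1$ is unstable.
\end{proof}

\section*{4. A numerical example}

For concrete data, the contraction can be checked by hand. We take from \cite[Section 4]{ARA} the constants $c=5.4\times10^{-3}$ and $e=9.9\times10^{-6}$ and the voltage amplitudes, and we choose the frequency $2$:
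\[
V(t)=20+0.1579\cos 2t,\qquad T=\pi,\qquad k=\kappa=1+c^2/4 .
\]
The kernel
\[
K(s)=\frac{\kappa\exp(-cs/2)\sin s}{1+\exp(-c\pi/2)}
\]
has a single critical point in $[0,\pi]$, so $\int_0^\pi|\dot K|=2\max K<1.01$. Let $d$ be arbitrary and $|g_1|+|g_2|\le300$. Then $\|BMh\|_\infty\le606\|h\|_\infty$.

Consider the closed convex set of functions $u\in C_T$ with $0.98\le u\le1$. Since $BM$ annihilates constants, $|BMu|=|BM(u-0.99)|\le6.06$. Thus $x=Mu$ and $v=V+BMu$ satisfy $0.98\le x\le1$ and $|v|<26.3$. In this range
\[
ev^2/x^2<0.0072,\qquad 0<f_x<0.015,\qquad |f_v|<5.5\times10^{-4}.
\]
The value $f(x,v)$ is a convex combination of $x$ and $1-ev^2/x^2$, so $\Phi$ maps the set into itself. Its Lipschitz constant for $\|\cdot\|_\infty$ is at most $0.015+606\cdot5.5\times10^{-4}<0.35$.

Consequently, for every delay and all gains with $|g_1|+|g_2|\le300$, equation \eqref{dde} has a $\pi$-periodic solution with values in $[0.98,1]$. This computation concerns existence only. Theorem \ref{stability} gives stability when $\varepsilon$ is small.

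\section*{Appendix}

For completeness we recover \cite[Theorem 9]{ARA}, where the small parameter is the amplitude of the alternating voltage. The argument is the standard nonresonant one, and it is not used above.

Let $p$ be either damping coefficient in \eqref{ode}. Let $V=v_0+\delta\tilde v$, with $\tilde v\in C_T$, $v_0>0$ and $ev_0^2<4/27$. Denote by $\bar x_1<2/3<\bar x_2$ the positive zeros of $F(\cdot,v_0)$. The characteristic functions at these equilibria are
\[
\Delta_j(\lambda)=\lambda^2+p(\bar x_j)\lambda+\frac{3\bar x_j-2}{\bar x_j}
+\frac{2ev_0}{\bar x_j^2}(g_1+g_2\lambda)\big(1-\exp(-\lambda d)\big).
\]
The nonresonance hypothesis below is the condition $d\notin N$ of \cite{ARA}.

\begin{prop}
Fix $g_1,g_2\in\R$ and $d\in[0,T[$. Assume that $\Delta_j(2\pi\mathrm{i}n/T)\ne0$ for all $n\in\Z$ and $j=1,2$. For small $|\delta|$, the equation
\[
\ddot x+p(x)\dot x+F(x,V+Bx)=0
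\]
has a positive $T$-periodic solution near each $\bar x_j$, and the one near $\bar x_1$ is unstable.
\end{prop}

\begin{proof}
The left side is a smooth map from a neighborhood of $(\bar x_j,0)$ in $C_T^2\times\R$ to $C_T$. Its derivative in $x$ at that point is a compact perturbation of the isomorphism $y\mapsto\ddot y+\dot y-y$. It multiplies the $n$-th Fourier coefficient by $\Delta_j(2\pi\mathrm{i}n/T)$, so it is injective and hence invertible. The implicit function theorem gives the two solutions.

Since $\Delta_1(0)<0$ and $\Delta_1(\lambda)\to\infty$ as $\lambda\to+\infty$, there is a root $\lambda>0$. The period map on $C([-d,0],\R^2)$ is smooth near the equilibrium, jointly with $\delta$. For $\delta=0$ its derivative at the equilibrium is compact, because $d\le T$; see \cite[Chapters 2 and 3]{HV} for both facts. This derivative has the eigenvalue $\exp(\lambda T)>1$, which is isolated in the spectrum and so persists under small perturbations in norm. For small $|\delta|$, the derivative at the periodic solution therefore has spectral radius greater than $1$. A fixed point of a $C^2$ map of a Banach space with this property is unstable \cite[Theorem 5.1.5]{He}.
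\end{proof}

\end{document}
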